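# The number of parts of an overlapping clustering scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representable clustering scheme locates the copies of a motif $R$ in a graph and merges those that share at least $k$ vertices. Agdur showed that such a scheme is computable in time $O(n^{\alpha(R)})$ on classes of bounded expansion. He also showed that, with infinite overlap and infinitely many motifs allowed, these schemes give every excisive and functorial scheme up to spurious parts. We prove lower bounds relating to both results by counting parts.

Suppose that $R$ is a core which is $k$-connected or has enough vertices in terms of $k$. We show that the largest number of parts in an $n$-vertex graph is $n^{\sigma+o(1)}$, where $\sigma$ is the least number of vertices whose deletion from $R$ leaves only components with at most $|V(R)|-k$ vertices. This generalises constructions of Ruzsa and Szemerédi and of Gowers and Janzer. The proof extends the Lovász–Saks–Schrijver theorem to large graphs that need not be $k$-connected. Odd cycles, whose exponents we determine, show that some small motifs must be excepted when $k\ge4$.

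We also construct an excisive and functorial scheme on hypergraphs which never has more than two parts, but to which any description by a functorial line graph adds exponentially many spurious parts.

## 1 Introduction

A partition of a network has at most as many communities as the network has vertices. Once communities may overlap this is no longer so, and their number becomes the first obstacle to computing them.

One of the best known overlapping methods is clique percolation [15], which merges cliques that have enough vertices in common. Continuing the functorial study of clustering begun by Carlsson and Mémoli [6], Agdur [1] replaced the clique by a set $\mathfrak R$ of motifs. His *representable* scheme $\Pi_{\mathfrak R,k}$ merges copies of motifs that share at least $k$ vertices. Two of his results concern us.

1. *Computation.* If $\mathfrak R$ is a finite set of simple graphs, then $\Pi_{\mathfrak R,k}$ is computable in time $O(n^{\alpha(\mathfrak R)})$ on every class of bounded expansion. Here $\alpha(\mathfrak R)$ is the largest independence number of a motif.
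2. *Classification.* Every excisive and functorial scheme agrees with some $\Pi_{\mathfrak R,\infty}$, except that the latter may have *spurious* parts, which are properly contained in other parts. He asks whether a more general notion of line graph would make this more precise.

To see what survives of the first result on general graphs, we need the largest number $N_k(R,n)$ of parts of $\Pi_{\{R\},k}(G)$ over graphs $G$ with at most $n$ vertices. For a triangle and $k=2$, this is the Ruzsa–Szemerédi problem [16]. Gowers and Janzer [11] constructed graphs with $n^{k-o(1)}$ copies of $K_r$, no two of which share $k$ vertices, for all $r>k$. A construction of Alon, Efremenko and Sudakov [4, Lemma 3.3] gives $N_2(R,n)\ge n^{2-o(1)}$ for every 2-connected core $R$. Recall that a *core* is a graph whose endomorphisms are all automorphisms, and that almost all graphs are cores [12].

In these cases the exponent is $k$, which is the trivial upper bound. We find the exponent for all but finitely many cores, for each $k$. For a graph $R$ on $r\ge k$ vertices, let
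$$\sigma_k(R)=\min\{|S| : \text{every component of } R-S \text{ has at most } r-k \text{ vertices}\}.$$

**Theorem 1.1 (Main results).** *For every $k\ge1$ there is an $r_0(k)$ with the following property. Let $R$ be a core on $r$ vertices which is $k$-connected or has $r\ge r_0(k)$, and let $\sigma=\sigma_k(R)$. Then, for some constant $C$ and all large $n$,*
$$n^{\sigma}e^{-C\sqrt{\log n}}\le N_k(R,n)\le r^r n^{\sigma}.$$
*The lower bound is attained by graphs in which no part is spurious.*

*Further, for odd $r\ge 3$ and $2\le k\le r$,*
$$N_k(C_r,n)=n^{\max\{2,\;r/(r-k+1)\}+o(1)}.$$
*In particular, the first statement does not extend to $C_{2k-3}$ for any $k\ge4$.*

For the cores covered by the first statement, listing the parts on general graphs therefore takes time at least $n^{\sigma-o(1)}$, even if spurious parts are omitted. So the bound $O(n^{\alpha(R)})$ fails without a sparsity assumption whenever $\sigma_k(R)>\alpha(R)$. For almost all motifs on $r$ vertices and $k=\lfloor r/3\rfloor$, we have $\sigma_k(R)=k$ while $\alpha(R)\le2\log_2r$.

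The lower bound uses the inner-product method of Behrend [5] and of Gowers and Janzer, together with a positive semidefinite matrix supported on the motif. For $k$-connected motifs the matrix comes from a theorem of Lovász, Saks and Schrijver [14], as in Alfakih's work on rigidity [2]. Most of our work goes into finding it for the other motifs (Theorem 5.1). There we combine the deformation method of Colin de Verdière [8] with a theorem of Geelen and Joeris [10] on unavoidable minors.

Finally, we turn to the classification. Theorem 7.2 shows that no functorial notion of line graph can remove the spurious parts, or even make their number subexponential.

## 2 Preliminaries

**List of notation**

1. Before Section 7, graphs are finite and simple and $k$ is a positive integer. The motif $R$ has vertex set $V$, and $r=|V|\ge k$. A $k$-connected graph has more than $k$ vertices.
2. We identify quadratic forms with symmetric matrices. The space of quadratic forms on $L$ is $\mathcal Q(L)$, and $A\prec B$ means that $B-A$ is positive definite.
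3. For $Y\subseteq V$, the vectors of $\mathbb R^V$ supported on $Y$ form the subspace $\mathbb R^Y$.
4. Constants may depend on $R$ and $k$.

We rely on two earlier theorems.

**Theorem 2.1 ([14]).** *If $R$ is $k$-connected, its vertices can be assigned vectors in $\mathbb R^{r-k}$ so that distinct non-adjacent vertices get orthogonal vectors and any $r-k$ of the vectors are linearly independent.*

Let $T$ be a tree on $\{1,\dots,t\}$, where $t\ge1$. Let $\pi$ be a permutation of its vertices, and let $\psi:\{1,\dots,\ell\}\to V(T)$ be a function, where $\ell\ge0$. The *wheel of length $n$* of type $(T,\pi,\psi)$ is built from disjoint copies $T_1,\dots,T_n$ of $T$ and $\ell$ further vertices, the *hubs*, as follows.

- Corresponding vertices of $T_i$ and $T_{i+1}$ are joined.
- Vertex $a$ of $T_n$ is joined to vertex $\pi(a)$ of $T_1$.
- Hub $j$ is joined to vertex $\psi(j)$ of every $T_i$.

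It is an *$(s;n)$-wheel* if $2t+\ell=s$.

**Theorem 2.2 ([10, Theorem 1.1]).** *For all $s\ge2$ and $n\ge3$ there is a $w$ with the following property. Every graph with no $K_{s,n}$-minor and no $(s;n)$-wheel minor has a tree-decomposition in which bags have at most $w$ vertices and adjacent bags share fewer than $s$ vertices.*

## 3 Definitions

**Definition 3.1.** An *embedding* of $R$ in $G$ is an injective homomorphism, and a *copy* of $R$ is the vertex set of the image of an embedding. The *line graph* has the copies as its vertices, two being adjacent if they share at least $k$ vertices. Each component of the line graph gives a *part* of $\Pi_{\{R\},k}(G)$, namely the union of its copies.

Deleting any $k$ vertices shows that $\sigma_k(R)\le k$. Equality holds when $R$ is $k$-connected.

**Definition 3.2.** An *$R$-form* is a linear combination of the monomials $y_v^2$ for $v\in V$ and $y_uy_v$ for $uv\in E(R)$. The $R$-forms make up a vector space $\mathcal F(R)$. An *energy* on $R$ is a positive semidefinite $R$-form. It is *$k$-spread* if every non-zero vector in its kernel has fewer than $k$ zero coordinates.

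The point of the definition is that an energy can be evaluated by looking only at vertices and edges. If it is $k$-spread, then any $k$ coordinates of a vector of zero energy determine all the others.

## 4 Counting parts

We begin with the upper bound, which holds for every motif. Given a colouring $V(G)\to V$, call an embedding $\omega$ *colourful* if $\omega(v)$ has colour $v$ for all $v$.

**Lemma 4.1.** *We have $N_k(R,n)\le r^rn^{\sigma_k(R)}$.*

*Proof.* Choose one embedding from each component of the line graph. A uniformly random colouring makes each of them colourful with probability $r^{-r}$. Fix a colouring that does so for at least this proportion of them.

Let $S$ attain the minimum in the definition of $\sigma_k(R)$, and suppose that two colourful embeddings agree on $S$. Turn the first into the second by changing it on one component of $R-S$ at a time. Every intermediate map preserves edges, and it is injective because it respects colours. Consecutive maps agree on at least $k$ vertices, so the two embeddings belong to the same component of the line graph. Hence at most $n^{|S|}$ of the chosen embeddings are colourful. ∎

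For the lower bound we turn an energy into a graph. The use of cores to rule out unintended copies follows Alon [3].

**Proposition 4.2.** *Suppose that $R$ is a core with a $k$-spread energy $M$ of nullity $s$. For all large $n$, some graph on at most $n$ vertices has at least $n^se^{-O(\sqrt{\log n})}$ copies of $R$, and no two of its copies of $R$ share $k$ vertices.*

*Proof.* Let $L=\ker M$, and let $B$ and $D$ be positive integers. Let $P$ be the set of vectors in $\{-B,\dots,B\}^V$ within distance $1$ of $L$ in the maximum norm. Then $a^{\mathsf T}Ma\le C_1$ for all $a\in P$, where $C_1$ is a constant.

We also have $|P|\ge cB^s$ for a constant $c>0$. Indeed, choose $s$ coordinates that parametrise $L$, give them integer values that are at most a small constant times $B$ in absolute value, and round the other coordinates towards zero.

A *configuration* is a family $x=(x_v)_{v\in V}$ of points of $\{-B,\dots,B\}^D$. We may also view it as $D$ vectors $x^{(1)},\dots,x^{(D)}\in\mathbb R^V$. Put
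$$\mathcal E(x)=\sum_{u,v}M_{uv}\langle x_u,x_v\rangle=\sum_{j=1}^D (x^{(j)})^{\mathsf T}Mx^{(j)}.$$
The $|P|^D$ configurations with every $x^{(j)}$ in $P$ satisfy $\mathcal E(x)\le C_1D$.

Since $M$ is $k$-spread, there is a $\lambda>0$ such that $a^{\mathsf T}Ma\ge\lambda|a|^2$ whenever $a$ has at least $k$ zero coordinates. Put $\rho=4C_1/\lambda$. The number of $z\in\mathbb Z^D$ with $|z|^2\le\rho D$ is at most
$$e^{\rho D}\sum_{z\in\mathbb Z^D}e^{-|z|^2}\le(2e^\rho)^D.$$
So we can greedily label the points of $\{-B,\dots,B\}^D$ with at most $(2e^\rho)^D$ labels, in such a way that distinct points at squared distance at most $\rho D$ get different labels.

Sort the $|P|^D$ configurations by the labels of all the $x_v$ and the values of all the $\langle x_u,x_v\rangle$. Let $X$ be a largest class, so that
$$|X|\ge (cB^s)^D\,(3DB^2)^{-r^2}(2e^\rho)^{-rD}.\tag{1}$$
Let $G$ have the vertices $(v,x_v)$ and the edges $(u,x_u)(v,x_v)$, where $x\in X$, $v\in V$ and $uv\in E(R)$. Distinct members of $X$ give distinct copies of $R$.

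Projection to the first coordinate is a homomorphism $G\to R$. As $R$ is a core, composing any embedding with this projection gives an automorphism. So every copy of $R$ in $G$ is the image of an embedding of the form $v\mapsto(v,y_v)$. Such a configuration $y$ has the same labels and the same norms as the members of $X$, and the same inner products along edges of $R$. Since $M$ is an $R$-form, $\mathcal E(y)\le C_1D$.

Suppose that two such configurations $y,y'$ agree at $k$ vertices. Then
$$\lambda\sum_v|y_v-y'_v|^2\le\mathcal E(y-y')\le2\mathcal E(y)+2\mathcal E(y')\le4C_1D.$$
Thus $y_v$ and $y'_v$ are at squared distance at most $\rho D$ and have the same label, so they are equal for every $v$.

Finally, take $D=\lceil\sqrt{\log n}\rceil$, and take $B$ maximal with $r(2B+1)^D\le n$. Then $B^D\ge ne^{-O(D)}$ and $\log B=O(D)$, so (1) gives $|X|\ge n^se^{-O(D)}$. ∎

In this graph the parts are exactly the copies of $R$. They all have the same size, so none is spurious.

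## 5 Existence of spread energies

By Lemma 4.1 and Proposition 4.2, the first statement of Theorem 1.1 follows from the next theorem, in which $R$ need not be a core.

**Theorem 5.1.** *For every $k$ there is an $r_0(k)$ such that, if $R$ is $k$-connected or has at least $r_0(k)$ vertices, then the largest nullity of a $k$-spread energy on $R$ is $\sigma_k(R)$.*

We divide the proof into several lemmas. We first identify a property of kernels which allows an energy to be deformed into a spread one. We then show that this property passes from a minor to the whole graph, and verify it for the minors in Theorem 2.2.

**Definition 5.2.** A subspace $L\subseteq\mathbb R^V$ of dimension $s\ge2$ is *robust* if every non-zero $x\in L$ satisfies the following two conditions.

- **(R1)** At least $k$ coordinates of $x$ are non-zero.
- **(R2)** The forms $y\mapsto(x_uy_v-x_vy_u)^2$, for $uv\in E(R)$, restricted to $L$, span the space $\mathcal Q(L/x)$ of forms on $L$ that are invariant under translation by $x$.

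Condition (R2) says that a family of forms has the largest possible rank, $\binom s2$. Both conditions therefore survive small changes of $L$ and $x$. By compactness of the unit sphere, every $s$-dimensional subspace close enough to a robust one is robust.

If $L$ is robust, then the restriction map $\mathcal F(R)\to\mathcal Q(L)$ is onto. Indeed, the forms in (R2) are $R$-forms, and the square of any linear functional on $L$ lies in some $\mathcal Q(L/x)$, since $s\ge2$. This surjectivity is the Strong Arnold Property of [8]. Condition (R2) itself resembles the absence of a conic at infinity in rigidity theory [9], but is imposed for every choice of the hyperplane at infinity.

The following lemma is a version of the usual transversality argument [8].

**Lemma 5.3.** *Let $L$ be robust.*

*(a) Suppose that $M_0$ is an energy with kernel $L_0$, and that $M_1$ is an $R$-form whose restriction to $L_0$ is positive semidefinite with kernel $L$. Then some energy on $R$ has a robust kernel of dimension $\dim L$.*

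*(b) Suppose that $M$ is an energy with kernel $L$, and that the $R$-form $A$ vanishes on $L$. Then for small $\tau$ there are energies $M(\tau)=M+\tau A+O(\tau^2)$ of nullity $\dim L$.*

*Proof.* Choose a subspace $\mathcal T\subseteq\mathcal F(R)$ that restricts isomorphically onto $\mathcal Q(L)$.

For (b), fix a complement $L'$ of $L$. Every form $N$ near $M$ is positive definite on $L'$, so it has a Schur complement $F(N)\in\mathcal Q(L)$. If $F(N)=0$, then $N$ is positive semidefinite of nullity $\dim L$. We have $F(M)=0$, and the derivative of $F$ at $M$ is restriction to $L$. The implicit function theorem gives a smooth curve $B(\tau)\in\mathcal T$ with $B(0)=0$ and $F(M+\tau A+B(\tau))=0$. Differentiating gives $B'(0)|_L=-A|_L=0$, so $B(\tau)=O(\tau^2)$.

For (a), write $L_0=L\oplus L_1$ and $\mathbb R^V=L_0\oplus L_2$. Consider
$$N=\varepsilon^{-1}M_0+M_1+B,\qquad B\in\mathcal T.$$
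For small $\varepsilon>0$ and small $B$, the $L_2$-block of $N$ is positive definite. Its inverse extends smoothly to $\varepsilon=0$, where it vanishes. So the Schur complement of $N$ on $L_0$ also extends smoothly, and equals $(M_1+B)|_{L_0}$ at $\varepsilon=0$.

Near $(\varepsilon,B)=(0,0)$ this form is positive definite on $L_1$. Taking a second Schur complement gives a smooth function $F(\varepsilon,B)\in\mathcal Q(L)$ with $F(0,0)=0$, whose derivative in $B$ at the origin is restriction to $L$. We can therefore solve $F(\varepsilon,B(\varepsilon))=0$ with $B(\varepsilon)\to0$ as $\varepsilon\to0$.

For small $\varepsilon>0$ the resulting $N$ is an energy. Its kernel is the graph of a linear map $L\to L_1\oplus L_2$ which tends to zero with $\varepsilon$, so the kernel is eventually robust. ∎

The next lemma is where $\sigma_k(R)$ enters: a large set of zeros can always be removed unless it has a small boundary.

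**Lemma 5.4.** *Let $2\le s\le\sigma_k(R)$. If some energy on $R$ has a robust kernel of dimension $s$, then $R$ has a $k$-spread energy of nullity $s$.*

*Proof.* Say that a set of vertices *determines* a subspace if no non-zero vector of the subspace vanishes on that set. Among the energies with a robust kernel of dimension $s$, choose $M$ so that its kernel $L$ is determined by as many sets as possible. Suppose that $M$ is not $k$-spread.

Take a non-zero $x\in L$ with as many zeros as possible. Let $Z$ be its zero set and let $Y=V\setminus Z$. Then $|Z|\ge k$, and $|Y|\ge k$ by (R1). Every vector of $L$ that vanishes on $Z$ is a multiple of $x$, since otherwise a linear combination would have more zeros.

Let $\partial$ be the set of vertices of $Z$ with a neighbour in $Y$. Every component of $R-\partial$ misses $Y$ or misses $Z$, so it has at most $r-k$ vertices. Hence $|\partial|\ge\sigma_k(R)\ge s$.

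The rows of $M$ indexed by $Y$ are linearly dependent, because $x^{\mathsf T}M=0$. So the vectors $b$ with $Mb\in\mathbb R^Z$ form a space of dimension at least $|Z|+1$. On the other hand,
$$\dim\bigl(L+\mathbb R^{Z\setminus\partial}\bigr)\le s+|Z|-|\partial|\le|Z|.$$
Fix a vector $b$ with $Mb\in\mathbb R^Z$ and $b\notin L+\mathbb R^{Z\setminus\partial}$.

**Claim.** *Some $R$-form $A$ vanishes on $L$ and has $b^{\mathsf T}Ax\ne0$.*

Suppose not. Then there is a linear functional $\phi$ on $\mathcal Q(L)$ with $b^{\mathsf T}Ax=\phi(A|_L)$ for all $A\in\mathcal F(R)$. The forms in (R2) satisfy $Ax=0$, so $\phi$ vanishes on $\mathcal Q(L/x)$. This space is the kernel of the map $\mathcal Q(L)\to L^*$ that sends a form to its pairing with $x$. Consequently there is a $c\in L$ such that $\phi(A|_L)=c^{\mathsf T}Ax$ for all $A$, and so
$$(b-c)^{\mathsf T}Ax=0\qquad\text{for all }A\in\mathcal F(R).$$
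Taking $A$ to be $y_v^2$ with $v\in Y$ shows that $b-c$ vanishes on $Y$. Taking $A$ to be $y_uy_v$ for an edge with $u\in Y$ and $v\in\partial$ shows that it vanishes on $\partial$. This contradicts the choice of $b$, and proves the claim.

Apply Lemma 5.3(b) to this $A$. The kernel $L(\tau)$ of $M(\tau)$ tends to $L$. For small $\tau$ it is therefore robust, and is determined by every set that determines $L$. By the choice of $M$, it is then not determined by $Z$.

So there are unit vectors $x(\tau)\in L(\tau)$ vanishing on $Z$. Along some sequence of non-zero $\tau\to0$, they converge to a non-zero multiple of $x$. Since $Mb\in\mathbb R^Z$, we have $b^{\mathsf T}Mx(\tau)=0$, and thus
$$0=b^{\mathsf T}M(\tau)x(\tau)=\tau\,b^{\mathsf T}Ax(\tau)+O(\tau^2).$$
Dividing by $\tau$ and taking the limit gives $b^{\mathsf T}Ax=0$, a contradiction. ∎

**Lemma 5.5.** *If a minor $W$ of $R$ has an energy with a robust kernel of dimension $s$, then so does $R$.*

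*Proof.* Fix connected branch sets for $W$ in $R$. Let $M_0$ be the sum of $(y_u-y_v)^2$ over the edges inside branch sets, plus the sum of $y_v^2$ over the vertices in no branch set. Its kernel $L_0$ is naturally identified with $\mathbb R^{V(W)}$, and every $W$-form is the restriction of an $R$-form to $L_0$.

Choose $M_1$ to restrict to the given energy. Its kernel in $L_0$ inherits (R1) and (R2), so Lemma 5.3(a) applies. ∎

It remains to find energies on the unavoidable minors. We describe a subspace $L$ by vectors $p_v\in\mathbb R^s$, as the set of all $x=(\langle p_v,\xi\rangle)_v$ with $\xi\in\mathbb R^s$. By duality, (R2) then says that no non-zero quadratic form on $\xi^\perp$ vanishes on all the vectors
$$\langle p_u,\xi\rangle p_v-\langle p_v,\xi\rangle p_u,\qquad uv\in E(R).\tag{2}$$
Multiplying the $p_v$ by non-zero scalars does not affect robustness. For the next three lemmas, let $s\ge2$ and $m=s^2+s+k$.

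**Lemma 5.6.** *There is a dense set $\Omega\subseteq(\mathbb R^s)^{2m}$ with the following property. If $m$ disjoint edges $u_iv_i$ satisfy $(p_{u_i},p_{v_i})_{i\le m}\in\Omega$, then $L$ is robust and has dimension $s$.*

*Proof.* For a generic tuple, any $s$ of the $p_{u_i}$ are linearly independent. This gives the dimension and (R1).

Fix $\xi\neq0$ and a form $Q$ on $\mathbb R^s$ that is not identically zero on $\xi^\perp$. The expression (2) maps $\mathbb R^s\times\mathbb R^s$ onto $\xi^\perp$. So the pairs at which $Q$ vanishes on (2) form an algebraic set of dimension at most $2s-1$.

The pair $(\xi,Q)$ has at most $s+s^2$ parameters. Hence the tuples for which some $(\xi,Q)$ vanishes at all $m$ pairs form a semialgebraic set of dimension at most $s+s^2+m(2s-1)<2sm$. Such a set is nowhere dense. ∎

**Lemma 5.7.** *For $n\ge s+m$, the graph $K_{s,n}$ has an energy with a robust kernel of dimension $s$.*

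*Proof.* Contracting a matching of size $s$ shows that $K_{s,n}$ has a minor consisting of a clique $h_1,\dots,h_s$ completely joined to vertices $a_1,\dots,a_m$. Choose $p_1,\dots,p_m\in\mathbb R^s$ so that any $s$ of them are independent and no non-zero quadratic form vanishes on all of them. A generic choice will do. Take the energy
$$\sum_{i=1}^m\Bigl(y_{a_i}-\sum_{j=1}^s(p_i)_j\,y_{h_j}\Bigr)^2.$$
Its kernel is described by the standard basis vectors $e_j$ at $h_j$ and the vectors $p_i$ at $a_i$, and it satisfies (R1).

Given $\xi\ne0$, choose $j$ with $\xi_j\ne0$. For the edges $h_ja_i$, the vectors (2) are the images of the $p_i$ under the linear surjection $p\mapsto\xi_jp-\langle p,\xi\rangle e_j$ onto $\xi^\perp$. This gives (R2), and Lemma 5.5 finishes the proof. ∎

Wheels take more work, since they may be planar and so have no highly connected minors.

**Lemma 5.8.** *For all large $n$, every $(s;n)$-wheel has an energy with a robust kernel of dimension $s$.*

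*Proof.* There are finitely many types $(T,\pi,\psi)$ with $2t+\ell=s$, so we may fix one. By Lemma 5.5, it is enough to construct a suitable graph $W$ which is a minor of all long wheels of this type.

*Step 1: building minors.* Start with one copy of $T$, called the *front*, and the hubs, with hub $j$ joined to vertex $\psi(j)$. The front has one vertex on each *strand* $a\in\{1,\dots,t\}$. To *advance* strand $a$, add a new vertex and join it to:

- the front vertex on strand $a$;
- the front vertices on the strands adjacent to $a$ in $T$;
- the hubs $j$ with $\psi(j)=a$.

The new vertex then replaces the old one in the front. After finitely many advances, *close* the graph by joining strand $a$ of the last front to strand $\pi(a)$ of the first, for every $a$.

The result is a minor of every long enough wheel of our type. Indeed, let the $T_i$ be the successive fronts, and contract the edges between $T_i$ and $T_{i+1}$ on all strands that are not being advanced.

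In a *tied* advance from $v$ to $v'$ we also impose an equation $y_{v'}=\beta y_v+\gamma y_w$ with $\beta\ne0$. Here $w$ is one of the other neighbours given to $v'$, and the last term may be omitted. As $v,v',w$ form a triangle, $(y_{v'}-\beta y_v-\gamma y_w)^2$ is a $W$-form.

Let $f\in\mathbb R^t$ and $h\in\mathbb R^\ell$ be the values on the front and on the hubs. A sequence of tied advances can realise any map
$$f\mapsto Af+Ch,\qquad A\text{ invertible},\ C\text{ arbitrary}.\tag{3}$$
To see this, note that tied advances give all rescalings of a coordinate and all elementary row operations along edges of $T$. Since $T$ is connected, commutators give all the other elementary row operations, and hence every invertible $A$. We can also add any multiple of $h_j$ to coordinate $\psi(j)$, and conjugating these operations gives every $C$.

*Step 2: the graph $W$.* Let $J=2m+1$. We build $W$ from *stations* $0,\dots,J$, each a sequence of tied advances. Between consecutive stations we advance every strand once, without imposing any equation. At the end we close the graph.

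Let $M_0$ be the sum of the squares belonging to the tied advances. Its kernel $L_0$ is freely parametrised by $h$ and the first fronts of the stations. Let invertible matrices $A_i,A_i'$ and arbitrary matrices $C_i,C_i'$ be given for $1\le i\le J$; we choose them below. By (3), we can arrange the stations so that $L_0$ has coordinates $h$ and $X_0,\dots,X_J\in\mathbb R^t$ with the following properties.

1. The first front of $W$ has value $(X_0)_a$ on strand $\pi(a)$, and the last front has value $X_J$.
2. Station $i-1$ ends with the front $A_iX_{i-1}+C_ih$, and station $i$ starts with the front $A_i'X_i+C_i'h$.
3. The squares of the values at the vertices of station $i$ span all quadratic forms in $(X_i,h)$.

For the third property, note that any functional $c^{\mathsf T}X_i+e^{\mathsf T}h$ with $c\ne0$ can be made a coordinate of a front. Finitely many such functionals have squares that span.

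Now consider the restrictions of $W$-forms to $L_0$. By the third property, they include every form in $(X_i,h)$, for each $i$. Sum the monomials of the $t$ strand edges between stations $i-1$ and $i$, and subtract the terms involving $h$. This shows that they include $X_{i-1}^{\mathsf T}A_i^{\mathsf T}A_i'X_i$. The closing edges give $X_J^{\mathsf T}X_0$.

*Step 3: the form.* Take symmetric $t\times t$ matrices $0=U_0\prec U_1\prec\dots\prec U_J=I$, and put $\Delta_i=U_i-U_{i-1}$. We require that
$$A_i^{\mathsf T}A_i'=\Delta_i^{-1}.\tag{4}$$
Write $d_i=X_i-X_{i-1}$ and $z=X_J-X_0$. By Step 2, some $W$-form $M_1$ restricts on $L_0$ to
$$\sum_{i=1}^Jd_i^{\mathsf T}\Delta_i^{-1}d_i-|z|^2=\sum_{i=1}^J(d_i-\Delta_iz)^{\mathsf T}\Delta_i^{-1}(d_i-\Delta_iz).$$
The identity uses $\sum d_i=z$ and $\sum\Delta_i=I$. So the restriction is positive semidefinite, and its kernel $L$ is given by $X_i=X_0+U_iz$. Thus $L$ is freely parametrised by $\xi=(X_0,z,h)\in\mathbb R^{2t+\ell}=\mathbb R^s$.

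*Step 4: robustness.* For even $i\in\{2,\dots,2m\}$, let $u_iv_i$ be the edge of strand $1$ between stations $i-1$ and $i$. These $m$ edges are disjoint.

Take any $e,\tilde e\in\mathbb R^\ell$ and any $c,\tilde c\in\mathbb R^t$ with $\mu=c^{\mathsf T}\Delta_i\tilde c\ne0$. Let $A_i$ have first row $c^{\mathsf T}$, and let its other rows be a basis of $(\Delta_i\tilde c)^\perp$. Then $A_i$ is invertible, and the matrix $A_i'$ defined by (4) has first row $\tilde c^{\mathsf T}/\mu$. Give $C_i$ and $C_i'$ the first rows $e^{\mathsf T}$ and $\tilde e^{\mathsf T}/\mu$. We obtain
$$p_{u_i}=(c,\,U_{i-1}c,\,e),\qquad \mu\,p_{v_i}=(\tilde c,\,U_i\tilde c,\,\tilde e).$$
For odd $i$, choose any matrices satisfying (4).

Each of $U_1,\dots,U_{2m}$ occurs in exactly one of these $2m$ vectors. The permitted parameters form a non-empty open set, and the map $(c,U,e)\mapsto(c,Uc,e)$ is a submersion wherever $c\ne0$. So the tuple of $2m$ vectors ranges over a non-empty open set, and we can choose it in the set $\Omega$ of Lemma 5.6.

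Then $L$ is robust, and Lemma 5.3(a) gives the required energy on $W$. ∎

*Proof of Theorem 5.1.* Put $s=\sigma_k(R)$, and let $S$ attain the minimum in its definition. If an energy has nullity greater than $s$, then some non-zero kernel vector $x$ vanishes on $S$. The energy of $x$ is the sum of the energies of its restrictions to the components of $R-S$, so each restriction lies in the kernel. A non-zero restriction has at least $k$ zeros, so the energy is not $k$-spread.

It remains to construct a $k$-spread energy of nullity $s$. Three cases are immediate.

- If $R$ is $k$-connected, take the Gram matrix of the vectors in Theorem 2.1.
- If $s=0$, take the identity matrix.
- If $s=1$, then $R$ has a component with more than $r-k$ vertices. Take its Laplacian, plus the identity on the other vertices.

Now let $2\le s\le k$. Choose $n$ so that Lemmas 5.7 and 5.8 apply, and take $w$ from Theorem 2.2. If $R$ has a $K_{s,n}$-minor or an $(s;n)$-wheel minor, then Lemmas 5.5 and 5.4 give the energy we need. Otherwise $R$ has a tree-decomposition as in Theorem 2.2, and we show that $r$ is bounded in terms of $k$.

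We may assume that $r\ge2k$. As in every tree-decomposition, there is a bag $Y$ such that all components of $R-Y$ have at most $r/2$ vertices. The neighbours of such a component lie in the intersection of two adjacent bags, so there are fewer than $s$ of them. Group the components by their neighbourhoods, which gives at most $2^w$ groups.

Consider a group with neighbourhood $S'$. Its members are components of $R-S'$. Since $|S'|<\sigma_k(R)$, the graph $R-S'$ has a component with more than $r-k\ge r/2$ vertices, and this component is not in the group. So the group covers fewer than $k$ vertices. Therefore $r\le w+k2^w$. As there are fewer than $k$ values of $s$ to consider, a suitable $r_0(k)$ exists. ∎

**Remark 5.9.** The result extends to a finite set $\mathfrak R$ of motifs, provided that each satisfies the hypotheses of the first statement of Theorem 1.1 and there are no homomorphisms between distinct members. The exponent is then $\max_{R\in\mathfrak R}\sigma_k(R)$. For the upper bound, sum the bounds on the number of components from the proof of Lemma 4.1. For the lower bound, note that the graph built for $R$ maps homomorphically to $R$, so it contains no other member of $\mathfrak R$.

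## 6 Necessity of the hypotheses

We now prove the second statement of Theorem 1.1. For $k=r-1$ and $r\ge5$ the exponent is $r/2$, the guessing number of the cycle [7], and our upper bound is an entropy argument of the kind used for guessing numbers.

**Proposition 6.1.** *Let $r\ge3$ be odd, let $2\le k\le r$, and put $g=r-k+1$. Then $N_k(C_r,n)=n^{\max\{2,r/g\}+o(1)}$.*

*Proof.* An odd cycle is a 2-connected core. By Theorem 5.1 and Proposition 4.2, there are graphs with $n^{2-o(1)}$ copies of it, no two sharing even two vertices. This gives the lower bound $2$ on the exponent.

For the lower bound $r/g$, take a set of $q$ symbols and index the cycle by $\mathbb Z_r$. For each $i\in\mathbb Z_r$, create a class with one vertex for each assignment of symbols to the positions $i,\dots,i+g-1$. Join vertices in consecutive classes if they agree on their common positions.

This graph has $rq^g$ vertices. It maps homomorphically to $C_r$, so every copy of $C_r$ meets each class once. The copies thus correspond to the $q^r$ assignments of symbols to all of $\mathbb Z_r$. Two distinct copies differ in at least $g$ classes, so they share at most $k-1$ vertices.

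For the upper bound, colour $G$ as in Lemma 4.1, so that a proportion at least $r^{-r}$ of the components contain a colourful embedding. Order the vertices of $G$, and choose the lexicographically least colourful embedding in each such component. Any $k$ entries determine a chosen embedding.

Moreover, two chosen embeddings that agree at $i$ and $i+g$ also agree at the $g-1$ positions in between. Otherwise, copying these positions from one to the other, in the appropriate direction, would give a smaller colourful embedding. It would lie in the same component as the embedding it came from, since at most $g-1=r-k$ entries change.

Let $N'$ be the number of chosen embeddings, and pick one uniformly at random. Let $\eta_j$ be the entropy of $j$ consecutive entries, averaged over the $r$ starting positions. We have
$$\eta_1\le\log n,\qquad \eta_{g+1}\le2\eta_1,\qquad \eta_k=\log N'.$$
The sequence $\eta_j$ is non-decreasing, and it is concave by submodularity of entropy. If $k\le g+1$, then $\eta_k\le2\log n$. Otherwise concavity gives
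$$\eta_k\le\eta_1+\frac{k-1}{g}(\eta_{g+1}-\eta_1)\le\frac rg\log n.$$
Hence $N_k(C_r,n)\le r^rn^{\max\{2,r/g\}}$. ∎

For $r=2k-3$ and $k\ge4$ the exponent is $2+1/(k-2)$. This is not an integer, so $r_0(k)\ge2k-2$.

**Example 6.2.** The assumption that $R$ is a core cannot be dropped. Let $R=K_{t,t}$ with $t\ge2$, so that $\sigma_2(R)=2$. Choose one edge of one embedded $K_{t,t}$ from each component of the line graph. These edges are distinct. They form a graph with no $K_{t,t}$, since such a subgraph would connect different components. So $N_2(K_{t,t},n)=O(n^{2-1/t})$ by the Kővári–Sós–Turán theorem [13].

**Example 6.3.** The factor $e^{-C\sqrt{\log n}}$ cannot in general be replaced by a constant. For $R=K_3$ and $k=2$, choose one triangle from each component. In the union of these triangles every edge lies in exactly one triangle. So $N_2(K_3,n)=o(n^2)$ by the Ruzsa–Szemerédi theorem [16].

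## 7 Generalised line graphs

We return to the setting of [1]. Morphisms of hypergraphs are injective maps that send edges to edges, and a *scheme* assigns to every hypergraph a family of vertex sets, its parts. A scheme is *functorial* if every morphism sends each part into a part. It is *excisive* if every part $p$ of $G$ is also a part of the induced hypergraph $G|_p$.

**Definition 7.1.** A *generalised line graph* is a functor $\Lambda$ from hypergraphs to simple graphs, together with a *support* $\operatorname{supp}(a)\subseteq V(G)$ for each vertex $a$ of $\Lambda(G)$. We require that
$$\operatorname{supp}(\Lambda(f)(a))=f(\operatorname{supp}(a))$$
for every morphism $f$. The *scheme of $\Lambda$* has one part for each component of $\Lambda(G)$, namely the union of its supports.

This includes every $\Pi_{\mathfrak R,k}$ with $k\le\infty$. It also allows any rule for joining two copies which is preserved by morphisms.

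**Theorem 7.2.** *There is an excisive and functorial scheme $\mathfrak C$ on hypergraphs, with at most two parts on every hypergraph, which has the following property. If the scheme of a generalised line graph has the same maximal parts as $\mathfrak C$ on every hypergraph, then for each $m\ge1$ it has at least $2^m-1$ parts on some hypergraph with $2m$ vertices.*

*Proof.* Regard edges as vertex sets, ignoring multiplicities. Call a hypergraph with edge set $E$ *split* if there is exactly one pair $\{e,e'\}$ of distinct edges of equal size. In that case, let $\mathfrak C$ have the parts $\bigcup(E\setminus\{e\})$ and $\bigcup(E\setminus\{e'\})$. Otherwise, let it have the single part $\bigcup E$.

For functoriality, let $G$ be a sub-hypergraph of $G'$. There is nothing to check unless $G'$ is split, say by $\{e,e'\}$. Then either $G$ is split by the same pair, or $G$ lacks one of $e,e'$. In both cases each part of $G$ lies in a part of $G'$.

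For excisiveness, let $p$ be a part of $G$. If $G$ is not split, then $G|_p$ has the same edges as $G$. If $p=\bigcup(E\setminus\{e\})$, then $G|_p$ has edge set $E$ or $E\setminus\{e\}$. In every case $p$ is a part of $G|_p$.

Now let $\Lambda$ be as in the statement. Let $H$ have vertices $a_1,\dots,a_m,b_1,\dots,b_m$ and edges $e_i=\{a_i,b_1,\dots,b_i\}$ for $1\le i\le m$. For a non-empty $I\subseteq\{1,\dots,m\}$, let $H_I$ consist of the edges $e_i$ with $i\in I$ and their vertices.

The vertex set of $H_I$ is its only part under $\mathfrak C$, so it is the union of the supports in some component of $\Lambda(H_I)$. The inclusion $H_I\to H$ sends this component into a component $K$ of $\Lambda(H)$. The part $q_I$ given by $K$ contains $a_i$ for every $i\in I$.

Suppose that $q_I$ also contains $a_j$ for some $j\notin I$. Form $H'$ from $H$ by adding a vertex $a_j'$ and the edge $\{a_j',b_1,\dots,b_j\}$. Let $f:H\to H'$ be the inclusion, and let $f':H\to H'$ send $a_j$ to $a_j'$ and fix all other vertices. These morphisms agree on $H_I$. So the connected sets $\Lambda(f)(K)$ and $\Lambda(f')(K)$ meet, and they lie in one component of $\Lambda(H')$.

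The part given by this component contains both $a_j$ and $a_j'$. But $H'$ is split, and neither part of $\mathfrak C(H')$ contains both vertices, which is a contradiction. Hence $q_I$ determines $I$, and the $2^m-1$ parts $q_I$ are distinct. ∎

Since $\mathfrak C(H)$ has a single part, all but one of these parts are spurious. The exponential blow-up that the classification in [1] permits is therefore unavoidable for every line graph in the sense of Definition 7.1.

## 8 Open problems

Our value of $r_0(k)$ comes from Theorem 2.2 and is presumably far too large. The only lower bound we know is $r_0(k)\ge2k-2$ for $k\ge4$, and it would be interesting to know whether a linear bound suffices. For the exceptional cores, we do not know whether the exponent always exists, or whether it is always rational.

For motifs that are not cores, Lemma 4.1 still applies, but Example 6.2 shows that it need not be tight. We leave open which of these motifs attain the exponent $\sigma_k(R)$.

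## References

[1] V. Agdur, *A classification of overlapping clustering schemes for hypergraphs*, arXiv:2404.03332.

[2] A. Y. Alfakih, *Graph connectivity and universal rigidity of bar frameworks*, Discrete Appl. Math. 217 (2017).

[3] N. Alon, *Testing subgraphs in large graphs*, Random Structures Algorithms 21 (2002).

[4] N. Alon, K. Efremenko and B. Sudakov, *Testing equality in communication graphs*, IEEE Trans. Inform. Theory 63 (2017); arXiv:1605.01658.

[5] F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Nat. Acad. Sci. USA 32 (1946).

[6] G. Carlsson and F. Mémoli, *Classifying clustering schemes*, Found. Comput. Math. 13 (2013).

[7] D. Christofides and K. Markström, *The guessing number of undirected graphs*, Electron. J. Combin. 18 (2011).

[8] Y. Colin de Verdière, *Multiplicities of eigenvalues and tree-width of graphs*, J. Combin. Theory Ser. B 74 (1998).

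[9] R. Connelly, S. J. Gortler and L. Theran, *Affine rigidity and conics at infinity*, Int. Math. Res. Not. (2018).

[10] J. Geelen and B. Joeris, *A generalization of the Grid Theorem*, arXiv:1609.09098.

[11] W. T. Gowers and B. Janzer, *Generalizations of the Ruzsa–Szemerédi and rainbow Turán problems for cliques*, Combin. Probab. Comput. 30 (2021); arXiv:2003.02754.

[12] P. Hell and J. Nešetřil, *Graphs and Homomorphisms*, Oxford University Press, 2004.

[13] T. Kővári, V. T. Sós and P. Turán, *On a problem of K. Zarankiewicz*, Colloq. Math. 3 (1954).

[14] L. Lovász, M. Saks and A. Schrijver, *Orthogonal representations and connectivity of graphs*, Linear Algebra Appl. 114/115 (1989); correction, ibid. 313 (2000).

[15] G. Palla, I. Derényi, I. Farkas and T. Vicsek, *Uncovering the overlapping community structure of complex networks in nature and society*, Nature 435 (2005).

[16] I. Z. Ruzsa and E. Szemerédi, *Triple systems with no six points carrying three triangles*, Colloq. Math. Soc. János Bolyai 18 (1978).
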